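# The Differentiation Cost of Score-Based Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based tests look for a change in the parameters of a model by calling automatic differentiation. We determine how many calls are needed in a linear Gaussian model that is accessed through derivatives of its log-likelihood. The model has $n$ observations and $d$ parameters, and the spectrum of its Fisher information lies in a known interval with endpoint ratio $\kappa$. When $d\gtrsim\kappa\log n$, detection at the minimax rate takes $\Theta(\sqrt\kappa\log n/\log\log n)$ calls. The lower bound covers all adaptive randomized tests. We also find the detection boundary, up to constants, for every budget $m\gtrsim\log\log\log n$, assuming in addition that $d\gtrsim m^9$ when $m<\sqrt\kappa$. For changes in at most $d^{1/2-\eta}$ components, with $\kappa$ bounded, $d$ large and $\log_2 n\le d^{\eta/4}$, the minimax rate takes $\Theta(\log n)$ calls.

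## 1 Introduction

Liu, Salmon and Harchaoui [1] proposed to monitor a learning machine with the tool that trains it, automatic differentiation (AutoDiff). Their *auto-test* normalizes the score by the Fisher information at each candidate changepoint. With $M$ conjugate gradient iterations per linear system, this takes of order $nM+d$ AutoDiff calls.

Two savings are readily available. A dyadic grid leaves $O(\log n)$ candidates, and $O(\sqrt\kappa)$ iterations give an adequate normalization. It is less clear where the savings end. A test need not solve any linear system. It may also combine many candidates in one call, or reuse what it learns about the information matrix.

We settle this question for linear Gaussian models in sufficiently high dimension. The costs of normalization and of searching over time multiply, and exactly one further factor of order $\log\log n$ can be saved. For smaller budgets we give the optimal loss in sensitivity. Since these models belong to the framework of [1], the lower bounds constrain every generic method that accesses the model in this way.

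The main tool is an exact likelihood for adaptive derivative queries under an inverse Wishart prior. Two score identities for this likelihood bound the information gathered about all candidate changepoints together.

**Previous work on change detection.** Enikeeva and Harchaoui [2] studied linear and scan tests for Gaussian means. Liu, Gao and Samworth [3] found the exact minimax rate without computational constraints. Our dyadic grid and our prior on the changepoint follow their approach. Kovács et al. [4] locate a change with $O(\log n)$ evaluations of a gain function. Our results add lower bounds on computation and show how the rate of [3] depends on the budget.

**Previous work on matrix-vector queries.** Gaussian and Wishart ensembles give adaptive lower bounds for eigenvalue and regression problems [5, 6]. Chewi et al. [7] reduce adaptive algorithms to block Krylov methods, an approach that led to optimal bounds for solving a linear system [8, 9]. That reduction grants an algorithm with $m$ queries about $m$ Krylov sequences of length $m$. On its own, it therefore cannot separate $\sqrt\kappa\log n$ from $\max\{\sqrt\kappa,\log n\}$. We use it only in one step of the proof for $m<\sqrt\kappa$.

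## 2 Change Detection with a Differentiation Budget

Let $n\ge2$ and
$$W_k=\mathcal M\theta_k+\varepsilon_k,\qquad k\in[n],$$
where $\mathcal M\in\mathbb R^{D\times d}$ and the $\varepsilon_k$ are i.i.d. $\mathcal N(0,I_D)$. The Fisher information $H=\mathcal M^\top\mathcal M$ is unknown to the test, except that
$$\kappa^{-1}I\preceq H\preceq I$$
for a given $\kappa\ge1$.

**(P0) Testing for a jump.**

- $\mathbf H_0$: $\theta_k=\theta_0$ for all $k$.
- $\mathbf H_1$: $\theta_k=\theta_0+\Delta\mathbb 1\{k>\tau\}$ for some $\tau\in[n-1]$ and $\Delta\ne0$.

The size of the jump is the noncentrality parameter of the score statistic,
$$\rho^2:=\frac{\tau(n-\tau)}n\,\Delta^\top H\Delta .$$

### 2.1 Differentiable programming

Let $X\in\mathbb R^{n\times d}$ have rows $X_k=\mathcal M^\top W_k\sim\mathcal N(H\theta_k,H)$. Up to a term free of $\theta$, the log-likelihood of $W_k$ is
$$\ell_k(\theta)=\theta^\top X_k-\tfrac12\theta^\top H\theta .$$
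A *pass* is one of two operations.

- A *reverse pass* maps $w\in\mathbb R^n$ to $X^\top w$, the gradient of $\sum_kw_k\ell_k$ at zero.
- A *forward pass* maps $v\in\mathbb R^d$ to $(Xv,Hv)$. This takes one Jacobian-vector product of $(\ell_k)_{k\le n}$ and one Hessian-vector product.

Conversely, any of these derivatives, at any $\theta$ and with any weights, can be obtained from at most two passes.

A test with budget $m$ makes at most $m$ passes. It may be adaptive and randomized, and its other computations are free. Fix $\alpha\in(0,1/2)$. The *detection boundary* $\rho_m^2$ is the infimum of those $x$ for which some such test has level at most $\alpha$ and power at least $1-\alpha$ whenever $\rho^2\ge x$. Both requirements are uniform over all unknown quantities.

### 2.2 Score-based testing by elimination

Put $L=\lfloor\log_2(n/2+1)\rfloor$. For $j\in[L]$, let $I_j=\{2^{j-1},\dots,2^j-1\}$ and
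$$\phi_j=2^{-j/2}\big(\mathbb 1_{n+1-I_j}-\mathbb 1_{I_j}\big).$$
These vectors are orthonormal and orthogonal to constants. With $T_q$ the Chebyshev polynomial of degree $q$, define
$$Q_q(x)=1-\frac{T_q(1+\kappa^{-1}-x)}{T_q(1+\kappa^{-1})},\qquad G^{(q)}_{ij}=\phi_i^\top XH^{-1}Q_q(H)X^\top\phi_j .$$
The diagonal entries of $G^{(q)}$ are approximate score statistics. We search for a large one without computing them all.

Let $R=\lceil\log_{4/3}(1+\log_2L)\rceil$ and $m_0=61(R+1)$, so that $m_0=O(\log\log\log n)$. For $m\ge m_0$, set
$$B=\lfloor m/61\rfloor,\quad B_r=\lceil2^{-r}B\rceil,\quad q_r=\min\{B_r,\lceil\sqrt\kappa\rceil\},\quad K_r=\lceil B_r/q_r\rceil,$$
$$f_r=2^{1-(4/3)^{r-1}},\qquad n_r=\lceil Lf_r\rceil,\qquad x_0=\log((L+1)/\alpha).$$

> **Algorithm 1: Elimination test**
>
> 1. For each nonempty residue class $\mathcal A$ of $[L]$ modulo 6, and for $r=1,\dots,R$:
>    - Give each $j\in\mathcal A$ a uniform bucket in $[K_r]$ and a uniform sign $\varsigma_j$, all independently. Write $i\sim j$ if $i,j\in\mathcal A$ share a bucket.
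>    - Compute $S_j=\sum_{i\sim j}\varsigma_i\varsigma_jG^{(q_r)}_{ij}$ for $j\in\mathcal A$.
>    - Keep in $\mathcal A$ the $n_{r+1}$ indices with the largest $S_j$, or all of them if there are fewer.
> 2. Since $n_{R+1}=1$, each class has one survivor. Draw $g\sim\mathcal N(0,I_d)$. Reject if some survivor $j$ satisfies
> $$G^{(q_0)}_{jj}-g^\top Q_{q_0}(H)g>8\sqrt{dx_0}+4x_0 .$$

The test combines Chebyshev iteration with randomized trace and diagonal estimation [10, 11] and hashing [12]. The doubly exponential schedule is borrowed from adaptive sparse recovery [13].

### 2.3 Sparse alternatives

**(P1) Testing for a sparse jump.** This is (P0) with $\Delta$ restricted to have at most $s$ nonzero entries. We write $\rho^2_{m,s}$ for its detection boundary.

Partition $[L]$ into at most $m$ groups of size at most $\lceil L/m\rceil$. For each group $\mathcal G$, let $w_{\mathcal G}=|\mathcal G|^{-1/2}\sum_{j\in\mathcal G}\phi_j$. The *grouped scan test* rejects if
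$$\max_{\mathcal G}\|X^\top w_{\mathcal G}\|_\infty>\sqrt{2\log(2dL/\alpha)} .$$

## 3 Level and Power

Below, $c$ and $C$ are positive constants that depend only on $\alpha$, unless stated otherwise. Define
$$\Lambda_m=\sqrt{dL}\,\max\Big\{\frac\kappa{m^2},\Big(\frac{\sqrt\kappa}m\Big)^{1/2}\Big\}+\sqrt{d\log(2L)} .$$

**Theorem 1 (General jumps).**

(a) If $d\ge L$ and $m\ge m_0$, then Algorithm 1 uses at most $m$ passes and has level at most $\alpha$. Its power is at least $1-\alpha$ whenever $\rho^2\ge C\Lambda_m$.

(b) If $d\ge C\kappa L$, then for every $m\ge1$,
$$\rho_m^2\ge c\Big(\sqrt{dL\sqrt\kappa/m}+\sqrt{d\log(2L)}\Big).$$

(c) If $d\ge C\max\{\kappa L,m^9\}$ and $1\le m<\sqrt\kappa$, then $\rho_m^2\ge c\sqrt{dL}\,\kappa/m^2$.

Under these conditions $\rho_m^2\asymp\Lambda_m$ for $m\ge m_0$. With $m^*=\sqrt\kappa L/\log(2L)$, there are three regimes.

| Budget $m\ge m_0$ | Order of $\rho_m^2$ |
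|---|---|
| $m<\sqrt\kappa$ | $\sqrt{d\log n}\;\kappa/m^2$ |
| $\sqrt\kappa\le m\le m^*$ | $\sqrt{d\log n}\;\kappa^{1/4}/\sqrt m$ |
| $m\ge m^*$ | $\sqrt{d\log\log(8n)}$ |

The last row is the minimax rate of [3].

**Corollary 2.** Let $d\ge C\kappa L$, and let $A$ be a sufficiently large constant. The smallest $m$ with $\rho_m^2\le A\sqrt{d\log(2L)}$ is of order
$$\frac{\sqrt\kappa\,\log n}{\log\log(8n)},$$
with constants depending only on $A$ and $\alpha$.

Indeed, (b) gives necessity. Part (a) gives sufficiency because $m^*\ge\sqrt\kappa$ and $m_0\le Cm^*$.

**Theorem 3 (Sparse jumps).** Fix $\eta\in(0,1/2)$, and let the constants depend also on $\eta$. If $d\ge C$, $1\le s\le d^{1/2-\eta}$ and $L\le d^{\eta/4}$, then for every $m\ge1$,
$$c\lceil L/m\rceil\,s\log d\ \le\ \rho^2_{m,s}\ \le\ C\kappa\lceil L/m\rceil\,s\log d .$$

For bounded $\kappa$, attaining the rate $s\log d$ thus takes $\Theta(\log n)$ passes.

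The implementation in [1] uses only gradients and Hessian-vector products in $\theta$. When $\kappa=1$, these reveal no more than reverse passes do.

**Proposition 4 (Reverse passes only).** For $\kappa=1$, the detection boundary of (P0) over tests that make at most $m$ reverse passes and no forward pass is at least $c\sqrt d\,L/m$.

For $d\ge L$ and $m_0\le m\le m^*$, Theorem 1(a) shows that forward passes reduce the factor $L/m$ to its square root.

**Remark.** The lower bounds persist, up to constants, if the test is given the fitted parameter $\hat\theta_n$ for free. For sufficiently large $D$, it may also be given the observations $W_{1:n}$. See Appendix B.7.

## 4 Conclusion

In high-dimensional linear Gaussian models, the number of AutoDiff calls used by the auto-test can be reduced to order $\sqrt\kappa\log n/\log\log n$ while attaining the minimax rate, and no further. These results count calls rather than arithmetic operations, and the constants in our upper bound are large. We leave open the exact boundary for $m<m_0$, the behavior in lower dimensions, and the dependence on $\kappa$ for sparse jumps.

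## Outline of Appendix

Appendix A counts the passes of Algorithm 1. Appendices B.1 and B.2 establish its level and power. Appendices B.3 to B.5 prove the lower bounds of Theorem 1. Appendix B.6 proves Theorem 3 and Proposition 4, and Appendix B.7 justifies the Remark.

## A Implementation Details

Since $Q_q(0)=0$, the matrix $H^{-1}Q_q(H)$ is a polynomial in $H$ of degree $q-1$. Multiplying a vector by $G^{(q)}$ therefore takes one reverse pass and $q$ forward passes.

In round $r$, one such product per bucket gives all the $S_j$ of a class. This costs $K_r(q_r+1)\le4B_r$ passes. Step 1 thus costs at most $24(B+R)$, and step 2 costs at most $6(q_0+1)+q_0\le13B$. As $R\le B$, the total is at most $61B\le m$.

We also have $|T_q|\le1$ on $[0,1]$ and, by convexity, $T_q(1+\kappa^{-1})\ge1+q^2/\kappa$. Hence
$$\tfrac12\min\{1,q^2/\kappa\}\,I\preceq Q_q(H)\preceq2I. \tag{1}$$

## B Theoretical Results and Proofs

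We use three published results.

- **(F1)** [14, Lemma 1]. Let $Z$ be standard Gaussian and $Q\succeq0$. The variable $Z^\top QZ-\operatorname{tr}Q$ exceeds $2\|Q\|_F\sqrt x+2\|Q\|x$ with probability at most $e^{-x}$. It falls below $-2\|Q\|_F\sqrt x$ with probability at most $e^{-x}$.
- **(F2)** [15, Theorem II.13]. For $\nu\ge p$, the singular values of a $\nu\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt\nu$ with probability at least $1-2e^{-x^2/2}$.
- **(F3)** [3, Theorem 1]. Suppose $H=I$ and $X$ is fully observed, and put $l=\log\log(8n)$. The boundary of (P1) is of order $\sqrt{dl}$ if $s\ge\sqrt{dl}$, and of order $\max\{s\log(edl/s^2),l\}$ otherwise.

### B.1 Null hypothesis

Under the null, $X^\top\phi_j=H^{1/2}Z_j$ with independent standard Gaussian vectors $Z_j$. Thus $G_{jj}^{(q_0)}=Z_j^\top QZ_j$ for $Q=Q_{q_0}(H)$. By (F1) and (1), outside an event of probability $(L+1)e^{-x_0}=\alpha$,
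$$\max_jZ_j^\top QZ_j\le\operatorname{tr}Q+4\sqrt{dx_0}+4x_0,\qquad g^\top Qg\ge\operatorname{tr}Q-4\sqrt{dx_0}.$$
The test then accepts, whichever indices survive.

### B.2 Alternative hypothesis

We complete the proof of Theorem 1(a). Assume $\rho^2\ge\Gamma\Lambda_m$, where $\Gamma\ge1$ will be a large constant. The constants $c,C$ below do not depend on $\Gamma$.

**The signal.** Put $\mu=H^{1/2}\Delta$ and $\gamma_j=\sum_{k>\tau}\phi_j(k)\ge0$. Then $X^\top\phi_j=H^{1/2}(Z_j+\gamma_j\mu)$. Let $J$ be the largest integer with $2^J-1\le\min\{\tau,n-\tau\}$. We have $\gamma_j^2=2^{j-2}$ for $j\le J$ and $\gamma_j=0$ for $j\ge J+2$. In particular,
$$\gamma_J^2\|\mu\|^2\ge\rho^2/8. \tag{2}$$
From now on, all indices belong to the residue class of $J$. The ratios $\bar\gamma_j=\gamma_j/\gamma_J$ then satisfy $\sum_{j\ne J}\bar\gamma_j\le\sum_{i\ge1}8^{-i}=1/7$.

For $0\le r\le R$, write $Q=Q_{q_r}(H)$ and $\sigma_r=\gamma_J^2\mu^\top Q\mu$. We claim that
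$$\sqrt{K_r}\,\sigma_r\ge c\Gamma4^{-r}\sqrt{dL},\qquad\sigma_r\ge c\Gamma\sqrt{d\log(2L)}. \tag{3}$$
Note that $B_r\ge2^{-r}m/122$. If $B_r\ge\sqrt\kappa$, then (1) and (2) give $\sigma_r\ge\rho^2/16$, while $K_r\ge B_r/(2\sqrt\kappa)$. Both claims follow. Otherwise,
$$\sigma_r\ge B_r^2\rho^2/(16\kappa)\ge c\Gamma4^{-r}\sqrt{dL},$$
and the second claim follows from $4^R\le4(1+\log_2L)^5$.

**The noise.** Suppressing $r$, define
$$u_j=\gamma_JZ_j^\top Q\mu,\qquad N_{ij}=Z_i^\top Q(Z_j+\gamma_j\mu),\qquad v_j=\|Q(Z_j+\gamma_j\mu)\|^2 .$$
The variable $u_j$ is centered Gaussian with variance at most $2\sigma_r$, and $v_j\le8\|Z_j\|^2+4\sigma_r$. Given $Z_j$, the $N_{ij}$ with $i\ne j$ are i.i.d. $\mathcal N(0,v_j)$. Chebyshev's inequality gives
$$\mathbb P\Big(\sum_{i\ne j}N_{ij}^4>(3+x)Lv_j^2\Big)\le\frac{96}{x^2L}.$$
Take $x=C2^r$, use (F1) and $d\ge L$, and apply a union bound. With probability at least $1-\alpha/3$, for all $j$ and $r$,
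$$\begin{gathered}|Z_j^\top QZ_j-\operatorname{tr}Q|\le C\sqrt{d\log(2L)},\qquad|u_j|\le C\sqrt{\sigma_r\log(2L)},\\ \sum_{i\ne j}N_{ij}^4\le C2^rL(d+\sigma_r)^2.\end{gathered} \tag{4}$$
Fix data satisfying (4). Only the randomness of the algorithm remains.

**One round.** Suppose $J\in\mathcal A$ at the start of round $r$, and condition on the earlier rounds. Put
$$t_j=\sum_{i\sim j}\varsigma_i\varsigma_j\bar\gamma_i,\qquad U_j=\sum_{i\sim j,\,i\ne j}\varsigma_i\varsigma_jN_{ij}.$$
Expanding $G_{ij}=(Z_i+\gamma_i\mu)^\top Q(Z_j+\gamma_j\mu)$ gives
$$S_j-\operatorname{tr}Q=\sigma_r\bar\gamma_jt_j+\big[Z_j^\top QZ_j-\operatorname{tr}Q+(\bar\gamma_j+t_j)u_j\big]+U_j .$$
The first term is at least $6\sigma_r/7$ for $j=J$ and at most $\sigma_r/7$ otherwise. By (3) and (4), the bracket is at most $\sigma_r/7$ in absolute value when $\Gamma$ is large.

Call $j$ *bad* if $|U_j|>\sigma_r/7$. If neither $J$ nor $j\ne J$ is bad, then $S_J>S_j$. By Cauchy–Schwarz, (4) and $|\mathcal A|\le n_r\le2Lf_r$,
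$$\mathbb EU_j^2=\frac1{K_r}\sum_{i\in\mathcal A\setminus\{j\}}N_{ij}^2\le\frac{C2^r\sqrt{f_r}\,L(d+\sigma_r)}{K_r}.$$
By (3) and $L\le\sqrt{dL}$, each index is therefore bad with probability at most $\pi_r=C32^r\sqrt{f_r}/\Gamma$.

The index $J$ is eliminated only if it is bad or at least $n_{r+1}$ indices are bad. By Markov's inequality, this has probability at most
$$\pi_r\Big(1+\frac{n_r}{n_{r+1}}\Big)\le\frac{3\pi_rf_r}{f_{r+1}}\le\frac C\Gamma\,32^r\,2^{-(4/3)^{r-1}/6}.$$
The sum over $r\ge1$ is at most $C/\Gamma$, which is at most $\alpha/3$ for large $\Gamma$.

**The final step.** By (3) and (4), $G_{JJ}^{(q_0)}\ge\operatorname{tr}Q+6\sigma_0/7$. By (F1), $g^\top Qg\le\operatorname{tr}Q+\sigma_0/7$ with probability at least $1-\alpha/3$. The rejection threshold is below $5\sigma_0/7$ for large $\Gamma$. Hence the test rejects with probability at least $1-\alpha$. ∎

### B.3 Information in a transcript

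The *transcript* of an algorithm consists of its random seed, its queries and their answers. We write $\mathcal W_p(\nu)$ for the law of $Z^\top Z$, where $Z$ is a $\nu\times p$ standard Gaussian matrix. In this subsection $n$ and $L$ are arbitrary positive integers.

**Assumption 1.** The unit vectors $c_1,\dots,c_L\in\mathbb R^n$ satisfy $\sum_jc_jc_j^\top\preceq6I$. Given $H$, the vector $y$ and the rows of $X^0$ are i.i.d. $\mathcal N(0,H)$. An algorithm makes at most $m$ passes. Its transcript has law $P_0$ when $X=X^0$, and law $P_j$ when $X=X^0+\sqrt\epsilon\,c_jy^\top$, where $\epsilon>0$.

Let $V\in\mathbb R^{d\times a}$ and $U\in\mathbb R^{n\times b}$ be orthonormal bases for the spans of the forward and reverse queries. Let $V_\perp,U_\perp$ complete them. The transcript determines
$$A=V^\top HV,\quad F=XV,\quad N=V_\perp-VA^{-1}V^\top HV_\perp,\quad Y=U^\top XN,$$
and hence also $e_j:=c_j^\top FA^{-1}F^\top c_j$.

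**Proposition 5.** Under Assumption 1, if $H^{-1}\sim\mathcal W_d(\nu)$ with $\nu>d$, then
$$\sum_j\mathbb E_0e_j\le\mathcal E,\qquad\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{\epsilon^2}2\mathcal E,\qquad\text{where }\mathcal E=m\big[L+6(\nu-d+m)\big].$$
If instead $H=I$, then $\sum_j\mathrm{KL}(P_0\|P_j)\le\epsilon^2m(L+6d)/2$.

The gain from ill conditioning is that $\nu-d$ replaces $d$. To prove it, consider the larger family in which $\zeta H^{-1}\sim\mathcal W_d(\nu)$ and $X=\Omega^{1/2}X^0$, with parameters $\zeta>0$ and $\Omega\succ0$. The law $P_0$ corresponds to $(\zeta,\Omega)=(1,I)$, and $P_j$ to $(1,I+\epsilon c_jc_j^\top)$.

**Lemma 6.** Put $M=\nu+a+b$ and $\Omega_U=U^\top\Omega U$. Up to a factor free of $(\zeta,\Omega)$, the likelihood of the transcript is
$$\frac{\zeta^{\nu d/2}\exp\big\{-\frac12\operatorname{tr}[A^{-1}(\zeta I+F^\top\Omega^{-1}F)]\big\}}{\det(\Omega)^{a/2}\,\det(\Omega_U)^{(d-a)/2}\,\det(\zeta N^\top N+Y^\top\Omega_U^{-1}Y)^{M/2}} .$$
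The derivatives of its logarithm in the parameters have mean zero.

*Proof.* The density of $(H,X)$ is proportional to
$$\zeta^{\nu d/2}\det(\Omega)^{-d/2}\det(H)^{-(\nu+n+d+1)/2}\exp\big\{-\tfrac12\operatorname{tr}[H^{-1}(\zeta I+X^\top\Omega^{-1}X)]\big\}.$$
Fix the seed. Each answer is a linear function of $(H,X)$, chosen on the basis of earlier answers. By Fubini's theorem, applied query by query, the likelihood is the integral of this density over the affine space consistent with the answers.

That space has affine coordinates $S=N^\top HN$ and $U_\perp^\top XN$. Since $V^\top HN=0$ and $|\det[V,N]|=1$,
$$H^{-1}=VA^{-1}V^\top+NS^{-1}N^\top,\qquad\det H=\det A\,\det S .$$
The density therefore contains, as a factor, the Gaussian density of $XN$ with covariance $\Omega\otimes S$. Integrating out $U_\perp^\top XN$ replaces it by the density of $Y$, which has covariance $\Omega_U\otimes S$. The factors involving $S$ are then
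$$\det(S)^{-(M+(d-a)+1)/2}\exp\big\{-\tfrac12\operatorname{tr}[S^{-1}(\zeta N^\top N+Y^\top\Omega_U^{-1}Y)]\big\}.$$
This is an inverse Wishart kernel in dimension $d-a$ with $M$ degrees of freedom. Its integral gives the last determinant in the statement.

The full density is an exponential family in $(\zeta,\Omega^{-1})$, so we may differentiate under the integral. The score of the transcript is thus the conditional expectation of the full score, and it has mean zero. ∎

*Proof of Proposition 5.* Define
$$\Psi=N^\top N+Y^\top Y,\quad\Pi=I-Y\Psi^{-1}Y^\top,\quad\omega_j=\|U^\top c_j\|^2,\quad\chi_j=c_j^\top U\Pi U^\top c_j,$$
and let $K=M-d+a>0$. Note that $\Pi\succeq0$ and $\omega_j\le1$.

For $\Omega=I+\epsilon c_jc_j^\top$, the rank-one inverse and determinant formulas give
$$\det(N^\top N+Y^\top\Omega_U^{-1}Y)=\frac{1+\epsilon\chi_j}{1+\epsilon\omega_j}\det\Psi .$$
By Lemma 6,
$$2\log\frac{dP_j}{dP_0}=\frac{\epsilon e_j}{1+\epsilon}-a\log(1+\epsilon)+K\log(1+\epsilon\omega_j)-M\log(1+\epsilon\chi_j). \tag{5}$$
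The score in $\epsilon$ at zero has mean zero, so
$$\mathbb E_0[e_j+K\omega_j]=\mathbb E_0[a+M\chi_j]. \tag{6}$$
Insert $x-x^2/2\le\log(1+x)\le x$ and $\epsilon/(1+\epsilon)\ge\epsilon-\epsilon^2$ in (5). The terms linear in $\epsilon$ cancel in expectation by (6), which leaves
$$2\,\mathrm{KL}(P_0\|P_j)\le\epsilon^2\,\mathbb E_0[e_j+K\omega_j]=\epsilon^2\,\mathbb E_0[a+M\chi_j]. \tag{7}$$

Next we use the score in $\zeta$. Since $\operatorname{tr}(\Psi^{-1}N^\top N)=d-a-b+\operatorname{tr}\Pi$, it yields
$$\mathbb E_0\big[\nu d-\operatorname{tr}A^{-1}-M(d-a-b+\operatorname{tr}\Pi)\big]=0 .$$
Dropping $\operatorname{tr}A^{-1}\ge0$ and using $a+b\le m$, we get
$$\mathbb E_0[M\operatorname{tr}\Pi]\le\mathbb E_0[(a+b)(\nu-d+a+b)]\le m(\nu-d+m).$$
Finally $\sum_j\chi_j\le6\operatorname{tr}\Pi$. Summing (6) and (7) over $j$ proves the first two bounds.

If $H=I$, there is no integration over $S$. With $e_j'=\|Y^\top U^\top c_j\|^2$, the right side of (5) becomes
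$$\frac{\epsilon e_j}{1+\epsilon}+\frac{\epsilon e_j'}{1+\epsilon\omega_j}-a\log(1+\epsilon)-(d-a)\log(1+\epsilon\omega_j).$$
The same argument gives
$$2\,\mathrm{KL}(P_0\|P_j)\le\epsilon^2\,\mathbb E_0[e_j+e_j']=\epsilon^2\,\mathbb E_0[a+(d-a)\omega_j].$$
We conclude with $\sum_j\omega_j\le6m$. ∎

### B.4 Lower bound for all budgets

We call a quantity *small* if our choice of constants can make it less than any prescribed multiple of $1-2\alpha$. To prove $\rho_m^2\ge x$, it suffices to give two priors with the following properties. Outside events of small probability, they are supported on the null and on alternatives with $\rho^2\ge x$, respectively. Moreover, for every algorithm, the two transcript laws have small total variation distance (TV).

For $j\in[L]$, take $\tau_j=2^{j-1}\le n/2$ and $c_j=\tau_j^{-1/2}\mathbb 1_{[\tau_j]}$. The Gram matrix $(2^{-|i-j|/2})$ has row sums below 6, so $\sum_jc_jc_j^\top\preceq6I$. The mean matrix $c_j\xi^\top$ arises from $\theta_k=\tau_j^{-1/2}H^{-1}\xi\,\mathbb 1\{k\le\tau_j\}$. This is a jump with
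$$\rho^2\ge\tfrac12\,\xi^\top H^{-1}\xi. \tag{8}$$

**Lemma 7.** Let $t\ge10$ and $p\ge\max\{Ct^2,tL,tm\}$. Put $\nu=p+\lceil16p/t\rceil$ and $\epsilon=c\sqrt{tL/(mp)}$. There is a deterministic $\lambda>0$ such that the following hold under Assumption 1 in dimension $p$, with $(\lambda H)^{-1}\sim\mathcal W_p(\nu)$.

(i) Outside an event of small probability, $t^{-2}I\preceq H\preceq I$ and $y^\top H^{-1}y\ge p/2$.

(ii) $\mathrm{TV}(P_0,L^{-1}\sum_jP_j)$ is small.

*Proof.* Put $h_\pm=\sqrt\nu\pm\sqrt p$. Then
$$h_+/h_-\le2(\nu+p)/(\nu-p)\le2+t/4,$$
and so $h_-\ge4\sqrt p/t$. By (F2), the singular values of the underlying Gaussian matrix lie in $[h_-/2,\,h_++h_-/2]$ with probability at least $1-2e^{-2p/t^2}$. The ratio of these endpoints is at most $5+t/2\le t$, so we take $\lambda=4/h_-^2$. Since $y^\top H^{-1}y$ is chi-square with $p$ degrees of freedom, (i) follows.

The known rescaling $(H,X)\mapsto(\lambda H,\sqrt\lambda X)$ changes neither the divergences nor the $e_j$. We have $\nu-p\le17p/t$ and $L,m\le p/t$. Proposition 5 gives
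$$L^{-1}\sum_j\mathrm{KL}(P_0\|P_j)\le55\epsilon^2mp/(tL)=55c^2 .$$
Pinsker's inequality and convexity give (ii). ∎

*Proof of Theorem 1(b).* The term $\sqrt{d\log(2L)}$ follows from (F3). It dominates, up to a constant, when $m>L\sqrt\kappa$. So let $m\le L\sqrt\kappa$.

If $\kappa\ge100$, apply Lemma 7 with $p=d$ and $t=\sqrt\kappa$, and draw $j$ uniformly. By (8), outside an event of small probability,
$$\rho^2\ge\epsilon d/4\ge c\sqrt{dL\sqrt\kappa/m}.$$
If $\kappa<100$, argue in the same way with $H=I$ and $\epsilon=c\sqrt{L/(md)}$, using the last part of Proposition 5. ∎

### B.5 Lower bound for small budgets

When $m<\sqrt\kappa$, we enlarge the jump by lowering $H$ in a direction orthogonal to a Krylov space of the signal. This device is classical against deterministic methods [16]. Here it must also remain invisible to random queries and to the noise in $X$. We arrange this by adding a block of repeated eigenvalues, in the spirit of [7].

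Let $q=2m+1$ and $\lambda_a=\sin^2\frac{(2a-1)\pi}{4q}$ for $a\in[q]$. Since $\lambda_a\ge(2a-1)^2/(4q^2)$,
$$\min_a\lambda_a\ge\frac1{36m^2},\qquad\sum_a\lambda_a^{-1}\le5q^2. \tag{9}$$
Let $H_{\rm pad}$ be diagonal, with each $\lambda_a$ repeated $d_0\ge4m+6$ times.

**Proposition 8.** Fix $\delta\in(0,1]$, a matrix $0\prec H_1\preceq I$, a vector $y$, and a vector $r\ne0$ orthogonal to $y,H_1y,\dots,H_1^{2m}y$. Define
$$H_2=H_1-(1-\delta)\frac{rr^\top}{r^\top H_1^{-1}r},$$
so that $\delta H_1\preceq H_2\preceq H_1$. For a Haar orthogonal matrix $O$, let $\tilde H_i=O(H_i\oplus H_{\rm pad})O^\top$ and $\tilde y=O(y,0)$. Given $O$, let $X$ have i.i.d. $\mathcal N(0,\tilde H_i)$ rows.

Suppose an algorithm receives $\tilde y$ and makes at most $m$ passes on $(\tilde H_i,X)$. Then its transcript laws for $i=1,2$ are within $Cm^4/\sqrt{d_0}$ in total variation.

We first show that Wishart noise hides a shift. Here $\|\cdot\|_*$ is the nuclear norm.

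**Lemma 9.** If $S\sim\mathcal W_p(\nu)$ with $\nu\ge p+4$, and $E$ is a fixed symmetric matrix, then
$$\mathrm{TV}(S,S+E)\le\|E\|_*/\sqrt{\nu-p-3}.$$

*Proof.* The density $f(S)\propto\det(S)^{(\nu-p-1)/2}e^{-\operatorname{tr}S/2}$, extended by zero, is continuously differentiable. For a unit vector $u$, its derivative in the direction $uu^\top$ is
$$\tfrac12f(S)\big[(\nu-p-1)u^\top S^{-1}u-1\big].$$
The variable $1/(u^\top S^{-1}u)$ is chi-square with $\nu-p+1$ degrees of freedom. The bracket therefore has mean zero and variance $2/(\nu-p-3)$. Integrating along the shift proves the claim for $E$ of rank one. The spectral decomposition of $E$ and the triangle inequality finish the proof. ∎

*Proof of Proposition 8.*

**Step 1: removing $X$.** We simulate the passes from $m$ products with $\tilde H_i$ and $m$ independent samples from $\mathcal N(0,\tilde H_i)$.

Use the notation of B.3 for the current transcript. By the factorization in the proof of Lemma 6, given $O$ and the transcript, $U_\perp^\top XN$ has i.i.d. $\mathcal N(0,N^\top\tilde H_iN)$ rows.

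For a forward query $v=Vx+Nx'$, we have
$$Xv=Fx+UYx'+U_\perp(U_\perp^\top XN)x'.$$
The entries of $(U_\perp^\top XN)x'$ are i.i.d. centered Gaussian with variance $(v-Vx)^\top\tilde H_i(v-Vx)$. This variance is known after the product $\tilde H_iv$.

For a reverse query $w$, the answer is determined by $V^\top X^\top w=F^\top w$ and by $N^\top X^\top w$. The latter has the law of $Y^\top U^\top w+\|U_\perp^\top w\|N^\top x$, where $x$ is an unused sample.

**Step 2: reduction to inner products.** This is the reduction of [7]; see also [9]. Write $H=H_i\oplus H_{\rm pad}$ and identify $y$ with $(y,0)$. Write the samples as $Ox_1,\dots,Ox_m$, with $x_l\sim\mathcal N(0,H)$. Let $z_1,\dots,z_m$ be further independent standard Gaussian vectors.

We generate $O$ gradually, beginning with a uniform isometry on $\mathcal V_0=\operatorname{span}(y,x_1,\dots,x_m)$. Suppose $O$ has been generated on $\mathcal V_{l-1}$. Its restriction to the orthogonal complement is still uniform. The next query lies in $O\mathcal V_{l-1}+\mathbb Rv'$ for some unit vector $v'\perp O\mathcal V_{l-1}$. The vector $O^\top v'$ is uniform on the unit sphere of $\mathcal V_{l-1}^\perp$, so we generate it as the normalized projection of $z_l$.

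Put $\mathcal V_l'=\mathcal V_{l-1}+\mathbb Rz_l$ and $\mathcal V_l=\mathcal V_l'+H\mathcal V_l'$, and extend $O$ uniformly to $\mathcal V_l$. This determines the answer. There is always room, since $\dim\mathcal V_l\le(m+1)q<qd_0$.

All vectors in $\mathcal V_m$ can be stored as combinations of the vectors $H^hu$, where $h\le m$ and $u$ is one of $y,x_l,z_l$. The procedure therefore needs only independent randomness and the numbers
$$u^\top H^hu',\qquad 0\le h\le2m, \tag{10}$$
for such vectors $u,u'$. It is the same procedure for $i=1,2$, so it suffices to compare the two laws of (10).

**Step 3: comparison.** By discrete Chebyshev orthogonality, the Lagrange polynomials for the nodes $\lambda_a$ are
$$\mathcal L_a(x)=\frac1q\Big[1+2\sum_{h=1}^{q-1}T_h(1-2\lambda_a)T_h(1-2x)\Big].$$
They satisfy $|\mathcal L_a|\le2$ on $[0,1]$. The data (10) are equivalent to the numbers $u^\top\mathcal L_a(H)u'$ for $a\in[q]$.

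Define
$$R_1=H_1^{1/2},\qquad R_2=\Big(I-(1-\sqrt\delta)\frac{rr^\top H_1^{-1}}{r^\top H_1^{-1}r}\Big)R_1 .$$
Then $R_iR_i^\top=H_i$ and $\|R_i\|\le1$, and the range of $R_1-R_2$ lies in $\mathbb Rr$. Couple the two experiments by using the same $z_l$, and by taking the first block of $x_l$ to be $R_ig_l$ for a common standard Gaussian vector $g_l$.

By induction, $H_2^hy=H_1^hy\perp r$ for $h\le2m$. Hence all entries involving $y$ coincide in the two experiments. These entries do not involve the padding.

For each $a$, the other entries form a $2m\times2m$ matrix
$$E_a^{(i)}+D_aS_aD_a,\qquad D_a=\operatorname{diag}(\sqrt{\lambda_a}I_m,I_m).$$
Here $E_a^{(i)}$ comes from the first block. The matrices $S_a\sim\mathcal W_{2m}(d_0)$ come from the eigenspaces of $H_{\rm pad}$. They are independent of each other and of the first block.

The matrix $\mathcal L_a(H_1)-\mathcal L_a(H_2)$ has rank at most $2m$, because its range lies in $\operatorname{span}\{H_1^hr:h<2m\}$. Thus each entry of $E_a^{(1)}-E_a^{(2)}$ has the form $g^\top Kg'$, where $\|K\|\le4$ and $\operatorname{rank}K\le2m+2$. The standard Gaussian vectors $g,g'$ are independent off the diagonal and equal on it. The second moments are at most $Cm$ and $Cm^2$, respectively. It follows that
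$$\mathbb E\|E_a^{(1)}-E_a^{(2)}\|_*\le\sqrt{2m}\,\big(\mathbb E\|E_a^{(1)}-E_a^{(2)}\|_F^2\big)^{1/2}\le Cm^2 .$$
Condition on the first block and apply Lemma 9 to each $S_a$. By (9), the total variation distance is at most
$$\sum_a\frac{Cm^2}{\lambda_a\sqrt{d_0}}\le\frac{Cm^4}{\sqrt{d_0}}.\qquad∎$$

*Proof of Theorem 1(c).* Let $t=C_1m$ for a large constant $C_1\ge10$. If $t>\sqrt\kappa$, then $\kappa/m^2\le C_1^{3/2}(\sqrt\kappa/m)^{1/2}$, and part (b) suffices. Otherwise put
$$\delta=t^2/\kappa,\qquad d_0=\lfloor d/(2q)\rfloor,\qquad p=d-qd_0\ge d/2 .$$
Take $H_1$, $y$ and $\epsilon$ from Lemma 7. Its conditions follow from $d\ge C\kappa L$.

Let $V$ be an orthonormal basis of $\operatorname{span}\{H_1^hy:h\le2m\}$, and define
$$A=V^\top H_1V,\qquad r=y-H_1VA^{-1}V^\top y,\qquad e=y^\top VA^{-1}V^\top y .$$
Then $V^\top r=0$ and
$$r^\top H_1^{-1}r=y^\top H_1^{-1}r=y^\top H_1^{-1}y-e .$$

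On the one-row matrix $y^\top$, one reverse pass and $2m+1$ forward passes query exactly the span of $V$. Proposition 5 with $n=L=1$ therefore gives
$$\mathbb Ee\le4m(1+102p/t+24m)\le508p/C_1 .$$
By Markov's inequality and Lemma 7(i), outside an event of small probability we have $t^{-2}I\preceq H_1\preceq I$ and $r^\top H_1^{-1}r\ge p/4$. On this good event, define $H_2$ as in Proposition 8. Elsewhere set $H_2=H_1$.

On the good event, both $\tilde H_i$ have spectrum in $[\kappa^{-1},1]$, by (9) and the choice of $\delta$. The Sherman–Morrison formula gives
$$y^\top H_2^{-1}y=y^\top H_1^{-1}y+(\delta^{-1}-1)\,r^\top H_1^{-1}r\ge\frac p{4\delta}. \tag{11}$$

Consider three experiments, with $j$ uniform on $[L]$:

1. information $\tilde H_1$, and $X$ has mean zero;
2. information $\tilde H_1$, and $X$ has mean $\sqrt\epsilon\,c_j\tilde y^\top$;
3. information $\tilde H_2$, and $X$ has mean $\sqrt\epsilon\,c_j\tilde y^\top$.

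The first two are close by Lemma 7(ii), since an algorithm in dimension $p$ can generate the padding and $O$ itself. The last two are close by Proposition 8, applied conditionally on $(H_1,y,j)$ in the good event. Indeed, an algorithm that knows $\tilde y$ can add the mean itself, and $Cm^4/\sqrt{d_0}$ is small when $d\ge Cm^9$.

The first experiment is a null. By (8) and (11), on the good event the third is an alternative with
$$\rho^2\ge\frac{\epsilon p}{8\delta}\ge c\sqrt{dL}\,\frac\kappa{m^2}.\qquad∎$$

### B.6 Sparse alternatives

The next lemma uses Gaussian conditioning as in [5]. The vectors $c_j$ are those of B.4.

**Lemma 10.** Let $H=I$, and let $\xi,\xi'$ be independent draws from a finitely supported prior on $\mathbb R^d$. Consider an algorithm with at most $m$ passes, at most $m_F$ of which are forward. Let $P_0$ and $P_j$ be its transcript laws when $X$ has mean $0$ and $c_j\xi^\top$, respectively. For every $\omega>0$,
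$$\frac1L\sum_j\mathrm{TV}(P_0,P_j)\le\frac{6m}{L\omega}+\big(\mathbb Ee^{\omega\xi^\top\xi'}-1\big)^{1/2}+\sqrt{m_F}\,\big(\mathbb E[(\xi^\top\xi')^2e^{\omega\xi^\top\xi'}]\big)^{1/4}.$$

*Proof.* We may assume that the queries of each type are orthonormal. For a given $j$, stop the algorithm just before a reverse query that would make $\|U^\top c_j\|^2>\omega$. Let $P_0',P_j'$ be the stopped laws. Then
$$\mathrm{TV}(P_0,P_j)\le P_0(\text{stop})+\mathrm{TV}(P_0',P_j').$$
Since $\sum_j\|U^\top c_j\|^2\le6m$, the stopping probabilities average to at most $6m/(L\omega)$.

Given $\xi$ and the past, the new parts of the answers to a reverse query $w$ and a forward query $v$ are distributed as
$$V_\perp^\top\big(g+(w^\top c_j)\xi\big)\qquad\text{and}\qquad U_\perp^\top\big(g'+(v^\top\xi)c_j\big),$$
with fresh standard Gaussian vectors $g,g'$. Let $P_j''$ be the stopped law obtained by deleting the term $(v^\top\xi)c_j$.

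Under $P_j''$, the transcript is a randomized function of $T=\omega\xi+\sqrt\omega\,Z$, where $Z$ is standard Gaussian. To see this, use an independent Brownian bridge to extend $T$ to a Brownian motion with drift $\xi$ on $[0,\omega]$. Generate $g+(w^\top c_j)\xi$ as the next increment of duration $(w^\top c_j)^2$, divided by $w^\top c_j$. If $w^\top c_j=0$, use fresh noise. The stopping rule keeps the total duration at most $\omega$. When $\xi=0$, the same procedure yields $P_0'$.

Let $l_\xi(T)$ be the likelihood ratio of $T$ against $\xi=0$, so that $\mathbb E_0[l_\xi l_{\xi'}]=e^{\omega\xi^\top\xi'}$. By Cauchy–Schwarz, $\mathrm{TV}(P_0',P_j'')$ is at most the second term in the statement.

Under $P_j''$, every forward query $v$ is a unit vector that is independent of $\xi$ given $T$. Hence
$$\mathbb E(v^\top\xi)^2\le\mathbb E\big\|\mathbb E[\xi\xi^\top\mid T]\big\|_F=\mathbb E_0\big\|\mathbb E_\xi[\xi\xi^\top l_\xi]\big\|_F\le\big(\mathbb E[(\xi^\top\xi')^2e^{\omega\xi^\top\xi'}]\big)^{1/2}.$$
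The chain rule, applied conditionally on $\xi$, bounds $\mathrm{KL}(P_j''\|P_j')$ by $m_F/2$ times the right side. Pinsker's inequality gives the last term. ∎

*Proof of Theorem 3.* For the upper bound, note that $H_{ii}\le1$. With probability at least $1-\alpha$, every noise coordinate in the grouped scan test is thus at most the threshold in absolute value. This proves the level.

For an $s$-sparse $\Delta$,
$$\Delta^\top H\Delta\le\|H\Delta\|_\infty\|\Delta\|_1\le\|H\Delta\|_\infty\sqrt{s\kappa\,\Delta^\top H\Delta}.$$
Let $\mathcal G$ be the group containing the index $J$ of B.2. Since all $\gamma_j$ are nonnegative, (2) gives
$$\|\mathbb EX^\top w_{\mathcal G}\|_\infty^2\ge\frac{\rho^2}{8\kappa s\lceil L/m\rceil}.$$
This exceeds four times the squared threshold when $\rho^2\ge C\kappa\lceil L/m\rceil s\log d$, which proves the power.

For the lower bound, (F3) covers $m>L$. For $m\le L$, apply Lemma 10 with $\omega=C_2m/L$, where $C_2\ge1$ makes the first term small. Let $\xi=h\mathbb 1_S$, where $S$ is a uniform $s$-subset of $[d]$ and $h^2=\eta\log d/\omega$. The overlap $K=|S\cap S'|$ of two independent supports satisfies
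$$\mathbb P(K=u)\le\binom su(s/d)^u\le d^{-2\eta u}/u!\,.$$
Since $e^{\omega\xi^\top\xi'}=d^{\eta K}$, it follows that
$$\mathbb Ee^{\omega\xi^\top\xi'}-1\le2d^{-\eta},\qquad\mathbb E[(\xi^\top\xi')^2e^{\omega\xi^\top\xi'}]\le6h^4d^{-\eta}.$$
Also $mh^2\le L\log d\le d^{\eta/4}\log d$. The other two terms of Lemma 10 are therefore small for large $d$. By (8), $\rho^2\ge sh^2/2\ge c\lceil L/m\rceil s\log d$. ∎

*Proof of Proposition 4.* Apply Lemma 10 with $m_F=0$ and $\omega=C_2m/L$. Let $\xi$ be uniform on $\{-h,h\}^d$, with $h^2=c/(\omega\sqrt d)$. Then
$$\mathbb Ee^{\omega\xi^\top\xi'}=\cosh(\omega h^2)^d\le e^{c^2/2},$$
so the bound in the lemma is small. By (8), $\rho^2\ge dh^2/2$, which is of order $\sqrt d\,L/m$. ∎

### B.7 Side information

The bounds taken from (F3) already allow full access to the data, with $\mathcal M$ known. We treat the other priors, each of which produces a pair $(H,X')$.

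**The fitted parameter.** Add an independent vector $\vartheta\sim\mathcal N(0,\sigma^2I)$ to every $\theta_k$, which leaves $\rho^2$ unchanged. Then
$$\hat\theta_n=\vartheta+H^{-1}X'^\top\mathbf 1/n,\qquad X=(I-\mathbf 1\mathbf 1^\top/n)X'+\mathbf 1(H\hat\theta_n)^\top .$$
As $\sigma\to\infty$, the total variation distance between $(H,X',\hat\theta_n)$ and $(H,X',\vartheta)$ tends to zero. A test for $(H,X')$ can therefore draw $\hat\theta_n$ itself, obtain $H\hat\theta_n$ with one extra pass, and simulate each pass on $X$ with one pass on $X'$. No extra pass is needed when $H=I$.

**The observations.** Take $\mathcal M=O_1H^{1/2}$, where $O=[O_1,O_2]$ is an independent Haar orthogonal matrix of order $D$. The matrix of observations is $[XH^{-1/2},\Xi]\,O^\top$, where $\Xi$ is standard Gaussian and $(H,X)$, $\Xi$, $O$ are independent.

Given $(H,X)$, the law of this matrix is invariant under right rotations. It is thus determined by the law of its Gram matrix, $XH^{-1}X^\top+\Xi\Xi^\top$. By Lemma 9, it lies within
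$$\min\Big\{1,\ \frac{\operatorname{tr}(XH^{-1}X^\top)}{\sqrt{D-d-n-3}}\Big\}$$
in total variation of a law that does not depend on $(H,X)$. The expectation of this bound tends to zero as $D\to\infty$. For large $D$, the test can therefore simulate the observations as well. ∎
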